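\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}_2}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fw}{f_{\mathrm w}}
\newcommand{\XQ}{X_{\mathrm{QDR}}}
\newcommand{\XW}{X_{\mathrm{WQDR}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

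\title{On the limits of SVD-based initializations\\ for rank-2 Nonnegative Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the best nonnegative rank-2 approximation of a nonnegative matrix, in the Frobenius norm, can be located from a truncated SVD. For inputs with $\sigma_3/\sigma_2\le\gamma$, the best worst-case ratio to the optimal error that a deterministic initialization can obtain from $k\ge2$ leading singular triplets, at any computational cost, is $1+\Theta(\min\{\gamma,\sqrt{\gamma/k}\})$. This remains true if the initialization is followed by one run, of unlimited length, of Alternating Nonnegative Least Squares (ANLS) on the full matrix. We also analyze the Quadrant initialization of Lindy, Noferini and Van Dooren. Its worst-case ratio is $\Theta(\sqrt{\sigma_1/\sigma_2})$, even after any fixed number of ANLS sweeps, and it can stay above $(\sigma_1/\sigma_2)^{1/4}/5$ forever. A reweighted version has ratio at most $5$ on every input.
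\end{abstract}

\section{Introduction}

We write $N\ge0$ if the real matrix $N\in\R^{m\times n}$ has no negative entry, and $N>0$ if all its entries are positive. Let $\NN$ be the set of nonnegative $m\times n$ matrices of rank at most $2$. By a theorem of Thomas \cite{Tho74}, these are exactly the products $LR^\top$ where $L\ge0$ and $R\ge0$ have two columns; we call such an $(L,R)$ a \emph{pair}. Given $N\ge0$, the rank-2 approximate \emph{Nonnegative Matrix Factorization} (NMF) problem asks for a matrix $N^*\in\NN$ nearest to $N$. We assume throughout that $N$ has rank at least $3$, and we measure the quality of a candidate $X\in\NN$ by its \emph{ratio}
\[
\delta(N,X):=\frac{\|N-X\|_F}{\opt(N)},\qquad \opt(N):=\|N-N^*\|_F .
\]

This problem is the basic step of several hierarchical clustering methods \cite{Gillis,GKP}. It is strongly NP-hard, as shown by Vandaele \cite{Van26}, who also reports a concurrent proof of NP-hardness posted by Colbrook. In practice one runs Alternating Nonnegative Least Squares (ANLS), often from a starting point built out of a truncated Singular Value Decomposition (SVD) \cite{AQG,BG08}. Lindy, Noferini and Van Dooren \cite{LNV} designed such a starting point specifically for rank two. They replace $N$ by its rank-2 truncation, relax the problem of projecting this truncation on $\NN$, and solve the relaxation exactly. The resulting Quadrant algorithm (QDR) compares favorably with earlier initializations in their experiments, but it comes with no bound on its ratio.

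We determine, up to constant factors, how far this approach can be taken. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $N$, and set
\[
\kappa:=\frac{\sigma_1}{\sigma_2},\qquad \gamma:=\frac{\sigma_3}{\sigma_2},\qquad
\varrho(k,\gamma):=\min\left\{\gamma,\sqrt{\gamma/k}\right\}.
\]
A matrix of $\NN$ nearest to the rank-$k$ truncation of $N$ has ratio at most $1+12\varrho(k,\gamma)$. Our main result is the matching lower bound: there is an absolute constant $c>0$ such that no deterministic initialization reading $k$ singular triplets guarantees a ratio below $1+c\varrho(k,\gamma)$, even if ANLS is then run forever on the full matrix. Hence the unrelaxed projection problem posed in \cite{LNV} is, in order of magnitude, the best possible use of two triplets. Further triplets do not improve the order of the guarantee until $k$ exceeds $1/\gamma$. Without a gap assumption, $\Theta(\eta^{-2})$ triplets are necessary and sufficient for a ratio $1+\eta$.

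The relaxation used by QDR loses much more. We show that the worst-case ratio of QDR is $\Theta(\sqrt\kappa)$, already for $3\times3$ inputs with arbitrarily small $\gamma$, and that no fixed number of ANLS sweeps changes this order. With unlimited sweeps, the ratio can still stay above $\kappa^{1/4}/5$. The loss comes from the norm in which the factors are compared, and a change of norm brings the ratio down to at most $5$.

The closest earlier results that we know concern problems in which one chooses an orthogonal projector of rank $r$ from a prescribed set, such as clustering with $r$ means. There, $r$ singular vectors give a factor $2$ in the squared error \cite{DFKVV}. For a factor $1+\eta$, the bound of $O(r/\eta^2)$ vectors in \cite{FSS} was improved to $\lceil r/\eta\rceil$ by Cohen, Elder, Musco, Musco and Persu \cite{CEMMP}. Our lower bound rules out the analogous improvement for rank-2 NMF. Error bounds for rank-2 NMF are known for nearly separable inputs \cite{BarG}, an assumption that we do not make. The norm that we use to repair QDR was introduced by Tong, Ma and Chi \cite{TMC} to analyze scaled gradient descent.

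Vectors are in bold font, intervals are written $[a,b]$ or $]a,b[$, and $(\cdot)_+$ is the entrywise positive part. We put $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. The rank-$k$ truncated SVD of $N$ is $M_k$, and
\[
M_2=U\Sigma V^\top=\widehat U\widehat V^\top,\qquad \Sigma=\diag(\sigma_1,\sigma_2),\quad \widehat U=U\Sigma^{1/2},\quad \widehat V=V\Sigma^{1/2}.
\]
By Perron--Frobenius theory, we may and do take the first columns $\bu_1,\bv_1$ of $U,V$ to be nonnegative. A \emph{$k$-SVD initialization} is any map from $k$ leading singular triplets to a pair, and its guarantee must hold for every valid choice of these triplets. A \emph{step} of ANLS minimizes $\|N-LR^\top\|_F$ exactly over one nonnegative factor. The steps alternate between the factors, beginning with either one, and two steps form a \emph{sweep}. If the fixed factor has rank $2$, the minimizer is unique and depends continuously on the data; otherwise, we agree that the iteration stops. The starting pair counts as an iterate.

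Section \ref{sec:upper} contains the upper bounds, Theorems \ref{th:qdrupper} and \ref{th:upper}. In Section \ref{sec:bordered} we describe a class of inputs on which ANLS is governed by a function of one variable. We use it in Section \ref{sec:lower} to prove the lower bounds: Theorem \ref{th:qdrlower} for QDR, Theorem \ref{th:main} for all $k$-SVD initializations, and variants for randomized and for continuous initializations. Section \ref{sec:conclusions} lists what remains open.

\section{What the truncated SVD can guarantee}\label{sec:upper}

In this section, $\tau:=\|N-M_2\|_F$, and $d$ is the Frobenius distance from $M_2$ to $\NN$. Lemma \ref{lem:growth}, a standard consequence of the Eckart--Young theorem, compares approximating $N$ with approximating $M_2$.

\begin{lemma}\label{lem:growth}
Let $X$ have rank at most $2$, and let $U^\top E=0$ and $EV=0$. Then
\begin{equation}\label{eq:inner}
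2\sigma_2|\langle E,X\rangle|\le\|E\|_2\|M_2-X\|_F^2 .
\end{equation}
In particular, if $\|E\|_2\le\sigma_3$, then
\begin{equation}\label{eq:growth}
(1-\gamma)\|M_2-X\|_F^2\le\|M_2+E-X\|_F^2-\|E\|_F^2\le(1+\gamma)\|M_2-X\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
The middle term of \eqref{eq:growth} equals $\|M_2-X\|_F^2-2\langle E,X\rangle$. If $\|E\|_2=\sigma_2$, this term is nonnegative, because $M_2$ is a best rank-2 approximation of $M_2+E$. Applying this to $\pm\sigma_2E/\|E\|_2$ gives \eqref{eq:inner}, and \eqref{eq:growth} follows.
\end{proof}

\subsection{The QDR relaxation and its weighted version}

Let $\HH:=\{\bz\in\R^2:z_1\ge0\}$. For $\theta_1,\theta_2\in[0,\frac\pi2]$, let $\KK$ be the cone of vectors with polar angle in $[\theta_1-\frac\pi2,\theta_2]$. These are all the closed convex cones with $\be_1\in\KK\subseteq\HH$, and the dual cone $\KK^*$ corresponds to the angles $[\theta_2-\frac\pi2,\theta_1]$. For a positive definite diagonal matrix $D$, define
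\begin{equation}\label{eq:relax}
f_D(\theta_1,\theta_2):=\min\left(\|(\widehat L-\widehat U)D\|_F^2+\|(\widehat R-\widehat V)D\|_F^2\right),
\end{equation}
where the rows of $\widehat L$ range over $\KK$ and those of $\widehat R$ over $\KK^*$. Note that $\widehat L\widehat R^\top\in\NN$.

The QDR algorithm\footnote{We follow the derivation in \cite[Section 3.1]{LNV}; the pseudocode given there lists different diagonal scalings.} minimizes $f_D$ for $D=I_2$, and returns a nonnegative factorization of the corresponding product $\XQ:=\widehat L\widehat R^\top$. Our results hold for every choice of this factorization. We call \emph{weighted QDR} the same procedure with $D=\Sigma^{1/2}$, the weight of \cite{TMC}. We denote its product by $\XW$ and its minimal cost by $\fw$.

The rows of $\widehat U$ and $\widehat V$ lie in $\HH$. A row outside its cone lies in the same closed quadrant as the boundary ray that it has crossed, and this remains true after scaling by $D$. It is therefore projected on that ray. Writing $\bw=(\cos\theta,\sin\theta)^\top$ and $\bn=(\sin\theta,-\cos\theta)^\top$, we obtain $f_D(\theta_1,\theta_2)=g_D(\theta_1;\widehat V,\widehat U)+g_D(\theta_2;\widehat U,\widehat V)$, where
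\begin{equation}\label{eq:g}
g_D(\theta;\widehat U,\widehat V):=\frac{\|(-\widehat U\bn)_+\|_2^2}{\|D^{-1}\bn\|_2^2}+\frac{\|(-\widehat V\bw)_+\|_2^2}{\|D^{-1}\bw\|_2^2}.
\end{equation}

\begin{remark}
The polar angles of the rows determine a partition of $[0,\frac\pi2]$ into at most $m+n+1$ intervals. On each of them, \eqref{eq:g} is a sum of two quotients of quadratics in $\tan\theta$, whose coefficients can be updated row by row. Hence, after the SVD, weighted QDR only needs a sort and the solution of $O(m+n)$ scalar polynomial equations of degree at most $6$.
\end{remark}

Lemma \ref{lem:relax} bounds the cost of both relaxations. Without the cone constraints, a comparison between the weighted distance of the factors and the distance of the products already appears in \cite{TMC}.

\begin{lemma}\label{lem:relax}
We have $\fw\le\min\{\sigma_2^2,\,4d^2,\,4\sigma_2\sigma_3\}$. Moreover,
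\[
\|M_2-\XW\|_F^2\le4\fw,\qquad \|M_2-\XQ\|_F^2\le3\kappa\fw .
\]
\end{lemma}
\begin{proof}
The choice $\KK=\R_+\be_1$, $\KK^*=\HH$ has weighted cost $\sigma_2^2$.

To prove $\fw\le4d^2$, we may therefore assume $d<\sigma_2/2$. Take $X=M_2+\Delta\in\NN$ with $\|\Delta\|_F=d$, and put $Y:=U^\top XV$. Since $\|Y\Sigma^{-1}-I_2\|_2<1/2$, the matrix $Y$ is invertible and $\|\Sigma Y^{-1}\|_2\le2$. As $X$ has rank $2$, we have $X=\widehat L\widehat R^\top$ with $\widehat L:=XV\Sigma^{-1/2}$ and $\widehat R^\top:=\Sigma^{1/2}Y^{-1}U^\top X$. Then
\[
(\widehat L-\widehat U)\Sigma^{1/2}=\Delta V,\qquad
\Sigma^{1/2}(\widehat R-\widehat V)^\top=\Sigma Y^{-1}U^\top\Delta(I-VV^\top),
\]
and the squared norms of these matrices add up to at most $4d^2$. The rows of $\widehat L$ lie in $\HH$, because $X\bv_1\ge0$. Let $\KK$ be the cone generated by them and by $\be_1$. Replace the first column of $\widehat R$ by its positive part. This preserves $\widehat L\widehat R^\top\ge0$, so the rows of $\widehat R$ now lie in $\KK^*$. It does not increase the cost, because $\bv_1\ge0$. Thus $\fw\le4d^2$.

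Next, fix $\theta\in\,]0,\frac\pi2[$, and let $\ba:=(-\widehat U\bn)_+$ and $\bb:=(-\widehat V\bw)_+$. We have $\be_1=\bw\cos\theta+\bn\sin\theta$, $\widehat U\be_1\ge0$ and $\widehat V\be_1\ge0$. Hence, if $a_i,b_j>0$, then $(\widehat U\bw)_i\ge a_i\tan\theta$ and $(\widehat V\bn)_j\ge b_j\cot\theta$, so that
\[
(M_2)_{ij}=(\widehat U\bw)_i(\widehat V\bw)_j+(\widehat U\bn)_i(\widehat V\bn)_j\le-\frac{a_ib_j}{\sin\theta\cos\theta}.
\]
Therefore
\[
0\le\ba^\top N\bb\le-\frac{\|\ba\|_2^2\|\bb\|_2^2}{\sin\theta\cos\theta}+\sigma_3\|\ba\|_2\|\bb\|_2,
\]
that is, $\|\ba\|_2\|\bb\|_2\le\sigma_3\sin\theta\cos\theta$. For $D=\Sigma^{1/2}$, the two terms of \eqref{eq:g} are at most $\sigma_2\|\ba\|_2^2/\cos^2\theta$ and $\sigma_2\|\bb\|_2^2/\sin^2\theta$, so their product is at most $\sigma_2^2\sigma_3^2$. Both terms are continuous on $[0,\frac\pi2]$; the first vanishes at $\frac\pi2$ and the second at $0$. At some angle they are equal, and there $g_D\le2\sigma_2\sigma_3$. The same holds with $\widehat U$ and $\widehat V$ exchanged, so $\fw\le4\sigma_2\sigma_3$.

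For the factors of weighted QDR, put $\Delta_L:=(\widehat L-\widehat U)\Sigma^{1/2}$ and $\Delta_R:=(\widehat R-\widehat V)\Sigma^{1/2}$. The matrix
\[
\XW-M_2=\Delta_LV^\top+U\Delta_R^\top+\Delta_L\Sigma^{-1}\Delta_R^\top
\]
has norm at most $\sqrt{2\fw}+\fw/(2\sigma_2)\le2\sqrt{\fw}$.

Finally, the minimal cost of QDR is at most $\fw/\sigma_2$. Its factor $\widehat L$ satisfies $\|\widehat L\|_F^2\le\|\widehat U\|_F^2\le2\sigma_1$, since projection on a cone does not increase lengths. By the Cauchy--Schwarz inequality,
\[
\|\XQ-M_2\|_F\le\sqrt{\sigma_1}\,\|\widehat L-\widehat U\|_F+\sqrt{2\sigma_1}\,\|\widehat R-\widehat V\|_F\le\sqrt{3\kappa\fw}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:qdrupper}
For every $N\ge0$ of rank at least $3$,
\[
\delta(N,\XW)\le5,\qquad \delta(N,\XQ)\le5\sqrt\kappa .
\]
\end{theorem}
\begin{proof}
Let $e:=\tau^2+4(1+\gamma)\fw$. By \eqref{eq:growth} and Lemma \ref{lem:relax}, the two squared errors are at most $e$ and $\kappa e$, while $\opt(N)^2\ge\tau^2+(1-\gamma)\fw/4$. Since $\tau^2\ge\gamma^2\sigma_2^2\ge\gamma^2\fw$,
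\[
25\,\opt(N)^2-e\ge(96\gamma^2-41\gamma+9)\,\fw/4\ge0.\qedhere
\]
\end{proof}

\subsection{Case of $k$ singular triplets}

Theorem \ref{th:upper} concerns the exact projection of $M_k$ on $\NN$. For $k=2$, this is the modified problem of \cite[Section 3]{LNV}. We make no claim about the cost of solving it.

\begin{theorem}\label{th:upper}
Let $N\ge0$ have rank at least $3$, let $k\ge2$, and let $X\in\NN$ be nearest to $M_k$. Then $\delta(N,X)\le1+12\varrho(k,\gamma)$.
\end{theorem}
\begin{proof}
Let $E:=N-M_k$, so that $\|E\|_2=\sigma_{k+1}$ and $\tau^2\ge(k-1)\sigma_{k+1}^2\ge k\sigma_{k+1}^2/2$. For every $Y$ we have $\|N-Y\|_F^2=\|M_k-Y\|_F^2+\|E\|_F^2-2\langle E,Y\rangle$. Hence
\[
e:=\|N-X\|_F^2-\opt(N)^2\le2|\langle E,X\rangle|+2|\langle E,N^*\rangle| .
\]
It suffices to show that $e\le24\varrho(k,\gamma)\,\opt(N)^2$.

Suppose first that $\gamma\le1/2$. Apply \eqref{eq:growth} with the perturbations $M_k-M_2$ and $N-M_2$, and compare $X$ and $N^*$ with a matrix of $\NN$ nearest to $M_2$. This shows that both are at squared distance at most $3d^2$ from $M_2$. By \eqref{eq:inner}, $e\le6\sigma_{k+1}d^2/\sigma_2$. On the other hand,
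\[
\opt(N)^2\ge\tfrac12(k\sigma_{k+1}^2+d^2)\ge\max\left\{d^2/2,\ \sqrt k\,\sigma_{k+1}d\right\}.
\]
Thus $e/\opt(N)^2\le\min\{12\gamma,\,6d/(\sigma_2\sqrt k)\}$. Lemma \ref{lem:relax} gives $d\le2\sqrt{\fw}\le4\sigma_2\sqrt\gamma$, and the claim follows.

Suppose now that $\gamma>1/2$, so that $\varrho(k,\gamma)=\sqrt{\gamma/k}$. Let $\Pi,\Pi'$ be the orthogonal projectors on the column and row spaces of $E$. For $Y\in\NN$, the matrix $\Pi Y\Pi'=\Pi(Y-M_k)\Pi'$ has rank at most $2$, whence $|\langle E,Y\rangle|\le\sqrt2\,\sigma_{k+1}\|M_k-Y\|_F$. Moreover,
\[
\|M_k-X\|_F\le\|M_k-N^*\|_F\le\|E\|_F+\opt(N)\le2\,\opt(N).
\]
Therefore $e\le8\sqrt2\,\sigma_{k+1}\opt(N)\le16\,\opt(N)^2/\sqrt k$, and $16\le24\sqrt\gamma$.
\end{proof}

\section{ANLS on bordered matrices}\label{sec:bordered}

Our examples consist of a positive $2\times2$ matrix $B$ with a small border. The exact nonnegative factorizations of $B$ form a two-parameter family \cite[Section 2.3]{LNV}. We choose the border so that, to leading order, the cost of fitting it depends on only one of these parameters. ANLS can change this parameter only by small amounts.

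\subsection{A one-dimensional reformulation}

Fix $0<s\le1$ and $p>1/s$, and define
\[
U_0:=\frac1{\sqrt{1+s^2}}\begin{bmatrix}1&s\\s&-1\end{bmatrix},\quad
V_0:=\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad
B:=U_0\begin{bmatrix}p&0\\0&1\end{bmatrix}V_0^\top>0,
\]
\[
\br(t):=V_0\begin{bmatrix}p\\t\end{bmatrix}=\frac1{\sqrt2}\begin{bmatrix}p-t\\p+t\end{bmatrix},\qquad
\bl(t):=U_0\begin{bmatrix}t\\-1\end{bmatrix}=\frac1{\sqrt{1+s^2}}\begin{bmatrix}t-s\\st+1\end{bmatrix}.
\]
Both vectors are positive for $t\in\,]s,p[$, and
\begin{equation}\label{eq:pairing}
\br(x)^\top B^{-1}\bl(y)=y-x .
\end{equation}
We consider the nonnegative inputs
\begin{equation}\label{eq:bordered}
N=\begin{bmatrix}B&\eps F\\ \eps G^\top&W\end{bmatrix},\qquad W\ge0,
\end{equation}
where $G$ has columns $\alpha_i\br(x_i)$ and $F$ has columns $\beta_j\bl(y_j)$, with $\alpha_i,\beta_j>0$, $0\le x_i\le p$ and $y_j\ge s$. Let $G(t)$ and $F(t)$ be obtained by projecting the columns of $G$ and $F$ on the respective half-planes
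\begin{equation}\label{eq:halfplanes}
\{\bz:\bz^\top B^{-1}\bl(t)\ge0\},\qquad\{\bz:\br(t)^\top B^{-1}\bz\ge0\}.
\end{equation}
Their normals are $B^{-1}\bl(t)=V_0(t/p,-1)^\top$ and $B^{-\top}\br(t)=U_0(1,t)^\top$. By \eqref{eq:pairing}, the cost $h(t):=\|G-G(t)\|_F^2+\|F-F(t)\|_F^2$ is
\begin{equation}\label{eq:h}
h(t)=\frac{p^2}{p^2+t^2}\sum_i\alpha_i^2(x_i-t)_+^2+\frac1{1+t^2}\sum_j\beta_j^2(t-y_j)_+^2 .
\end{equation}
For $t\in[s,p]$, the columns of $G(t)$ and $F(t)$ are nonnegative multiples of $\br(\min\{x_i,t\})$ and $\bl(\max\{y_j,t\})$.

Fix $C_0$ such that $\|F\|_F,\|G\|_F\le C_0$ and $\|W\|_F\le C_0\eps$. We call a pair \emph{close} if $X=LR^\top$ satisfies $\|N-X\|_F\le C_0\eps$. ANLS maps close pairs to close pairs. In this subsection $\eps>0$ is sufficiently small, and $O(\cdot)$ refers to the Frobenius norm. The implied constants depend on $p,s,C_0$, but not on the size of $N$.

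Given a close pair, partition $X=(X_{ij})$, $L=\left[\begin{smallmatrix}L_0\\L_1\end{smallmatrix}\right]$ and $R=\left[\begin{smallmatrix}R_0\\R_1\end{smallmatrix}\right]$ as in \eqref{eq:bordered}. The block $X_{11}=L_0R_0^\top=B+O(\eps)$ is invertible. Rescaling or swapping the columns of the pair does not affect the products generated by ANLS, so we may assume
\[
R_0=\begin{bmatrix}\br(t)&\br(t')\end{bmatrix},\qquad -p\le t'<t\le p .
\]
We call $t$ the \emph{position} of the pair; it is a continuous function of $R$. Nonnegativity gives $L_0=O(1)$. Hence $L_0^{-1}=R_0^\top X_{11}^{-1}$ and $R_0^{-\top}=X_{11}^{-1}L_0$ are $O(1)$, and $L_1,R_1$ are $O(\eps)$. It follows that
\begin{equation}\label{eq:X22}
X_{22}=X_{21}X_{11}^{-1}X_{12}=O(\eps^2),\qquad\|W-X_{22}\|_F^2=\|W\|_F^2+O(\eps^3).
\end{equation}
Moreover, by \eqref{eq:pairing},
\begin{equation}\label{eq:L0}
L_0=BR_0^{-\top}+O(\eps)=\frac1{t-t'}\begin{bmatrix}-\bl(t')&\bl(t)\end{bmatrix}+O(\eps).
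\end{equation}
Since $L_0\ge0$, this forces $t\ge s-O(\eps)$ and $t'\le-1/s+O(\eps)<0$. Lemma \ref{lem:position} shows that the position controls both the error and the behavior of ANLS.

\begin{lemma}\label{lem:position}
Let $N$ be as in \eqref{eq:bordered}. Then
\begin{equation}\label{eq:opt}
\opt(N)^2\le\|W\|_F^2+\eps^2\min_{[s,p]}h+O(\eps^3).
\end{equation}
Moreover, every close pair with position $t$ has the following properties.
\begin{enumerate}
\item[(a)] Its squared error $\|N-X\|_F^2$ is at least
\[
\|W\|_F^2+\eps^2h(t)+\|X_{12}-\eps F(t)\|_F^2+\|X_{21}^\top-\eps G(t)\|_F^2-O(\eps^3).
\]
\item[(b)] One ANLS step changes the position by $O(\eps)$.
\item[(c)] If $t$ lies in a fixed compact interval $J\subset\,]s,p[$, then the squared error after the next two steps is at most $\|W\|_F^2+\eps^2h(t)+O(\eps^3)$. Here the threshold on $\eps$ also depends on $J$.
\end{enumerate}
\end{lemma}
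\begin{proof}
For $t\in[s,p]$, the matrix with blocks $B$, $\eps F(t)$, $\eps G(t)^\top$ and $\eps^2G(t)^\top B^{-1}F(t)$ has rank $2$, and it is nonnegative by \eqref{eq:pairing}. This proves \eqref{eq:opt}.

(a) The columns of $X_{21}^\top=R_0L_1^\top$ lie in the first half-plane of \eqref{eq:halfplanes}. Those of $BR_0^{-\top}R_1^\top=X_{12}+O(\eps^2)$ lie in the second. If $\bz'$ is the projection of $\bz$ on a half-plane containing $\bz''$, then $\|\bz-\bz''\|_2^2\ge\|\bz-\bz'\|_2^2+\|\bz'-\bz''\|_2^2$. Apply this to each column of $\eps G$ and $\eps F$, and add \eqref{eq:X22}.

(b) An update of $L$ does not change $t$. An update of $R$ changes $X_{11}$ by $O(\eps)$, and hence it changes $R_0^\top=L_0^{-1}X_{11}$ by $O(\eps)$.

(c) The matrices $\widetilde L_1:=\eps G(t)^\top R_0^{-\top}$ and $\widetilde R_1^\top:=\eps R_0^\top B^{-1}F(t)$ are nonnegative. For the first, note that $\br(x)$ is a convex combination of $\br(t)$ and $\br(t')$ when $0\le x\le t$. For the second, use \eqref{eq:pairing}.

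Suppose that $L$ is updated first, and let $L'$ and $X'=L'R^\top$ be the result. The rows of $L'$ are optimized independently. Comparing $L_1'$ with $\widetilde L_1$ and using \eqref{eq:X22}, we get
\begin{equation}\label{eq:lowerrows}
\|X'_{21}-\eps G^\top\|_F^2\le\eps^2\|G-G(t)\|_F^2+O(\eps^3).
\end{equation}
We claim that there is a nonnegative $\widetilde R_0=R_0+O(\eps)$ with $L_0'\widetilde R_0^\top=B+O(\eps^2)$. If $L_0'>0$, the normal equations
\[
(X_{11}'-B)R_0+(X'_{12}-\eps F)R_1=0
\]
hold, and we can take $\widetilde R_0=R_0$. Otherwise $L_0'$ has a zero entry. Its second column is positive by \eqref{eq:L0}, so $(L_0')_{i1}=0$ for some $i$. Take $\widetilde R_0^\top:=(L_0')^{-1}B=R_0^\top+O(\eps)$. The first column of $\widetilde R_0$ is $\br(t)+O(\eps)>0$, and the second is a positive multiple of the transposed $i$-th row of $B$. This proves the claim.

Stack $\widetilde R_0$ and $\widetilde R_1$ into a matrix $\widetilde R\ge0$. Then
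\[
L'\widetilde R^\top=\begin{bmatrix}B&\eps F(t)\\X'_{21}&0\end{bmatrix}+O(\eps^2).
\]
By \eqref{eq:lowerrows}, this matrix satisfies the stated bound, and the second step does at least as well.

If $R$ is updated first, exchange the roles of the factors. The new block $R_0'=R_0+O(\eps)$ has a positive first column. If its second column has a zero entry, then the first column of $B(R_0')^{-\top}=L_0+O(\eps)$ is a positive multiple of a column of $B$, and the second is positive by \eqref{eq:L0}. The rest of the argument is unchanged.
\end{proof}

\subsection{Two obstructions to convergence}

The first obstruction is that ANLS cannot climb over a barrier of $h$.

\begin{corollary}\label{cor:trap}
Fix $h$, a compact interval $J\subset\,]s,p[$, and a point $t_1$ with $h(t_1)>\max_Jh$. For sufficiently small $\eps$, ANLS started from a close pair with position in $J$ only produces positions on the same side of $t_1$ as $J$.
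\end{corollary}
\begin{proof}
During the first two steps the position stays within $O(\eps)$ of $J$. The error never increases, so by parts (a) and (c) of Lemma \ref{lem:position} all later positions satisfy $h(t)\le\max_Jh+O(\eps)$. Thus all positions avoid a fixed neighborhood of $t_1$, and by part (b) they cannot jump over it.
\end{proof}

The second obstruction is topological, in the spirit of Smale's lower bounds on branching \cite{Smale}. It applies to arbitrary starting pairs, whether close or not.

\begin{lemma}\label{lem:connected}
Let $N_\lambda$, $\lambda\in[\lambda_0,\lambda_1]$, be a continuous family of nonnegative matrices of rank at least $3$. Let $\delta_0>1$ satisfy $\delta_0\,\opt(N_\lambda)\le\sigma_2(N_\lambda)$ for all $\lambda$, and let $\mathcal A_\lambda$ be the set of pairs with $\delta(N_\lambda,LR^\top)<\delta_0$. Suppose that a continuous function $\xi:\bigcup_\lambda\mathcal A_\lambda\to\R\setminus\{0\}$ is negative on $\mathcal A_{\lambda_0}$ and positive on $\mathcal A_{\lambda_1}$. Then, for every starting pair that depends continuously on $\lambda$, there is a $\lambda$ such that no iterate of ANLS on $N_\lambda$ lies in $\mathcal A_\lambda$.
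\end{lemma}
\begin{proof}
If the iteration stops for some $\lambda$, its last product has rank at most $1$. All its errors are then at least $\sigma_2(N_\lambda)$, and we are done. Otherwise, for each $i$, the $i$-th iterate is a continuous function of $\lambda$. Let $\Lambda_i$ be the set of $\lambda$ for which it lies outside $\mathcal A_\lambda$. The sets $\Lambda_i$ are compact, and they are nested because the error never increases. If $\Lambda_i$ were empty, then $\xi$ evaluated at the $i$-th iterate would change sign on $[\lambda_0,\lambda_1]$ without vanishing. Hence $\bigcap_i\Lambda_i\ne\emptyset$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The worst case of QDR}

Theorem \ref{th:qdrlower} shows that the factor $\sqrt\kappa$ in Theorem \ref{th:qdrupper} cannot be improved.

\begin{theorem}\label{th:qdrlower}
Let $p\ge16$ and $\ell\in\mathbb N$. Each of the following holds for some nonnegative $3\times3$ matrices with $\kappa$ arbitrarily close to $p$ and $\gamma$ arbitrarily small.
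\begin{enumerate}
\item The output of QDR, and all ANLS iterates in the next $\ell$ sweeps, have ratio at least $\sqrt\kappa/10$.
\item The output of QDR, and all subsequent ANLS iterates, have ratio at least $\kappa^{1/4}/5$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q=8$ for item 1 and $q=4p^{1/4}$ for item 2, so that $8\le q<p$. In \eqref{eq:bordered}, take $s=1/q$, $G=\br(q)/\sqrt p$, $F=\bl(s)$ and $W=0$. Then $N$ is invertible by \eqref{eq:pairing}, and $\kappa\to p$, $\gamma\to0$ as $\eps\to0$.

We first locate the output of QDR. For a suitable choice of signs, the leading $2\times2$ blocks of $U$ and $V$ tend to $U_0$ and $V_0$. Thus the first two rows of $\widehat U$ tend to positive multiples of $(\sqrt p,s)$ and $(\sqrt p,-1/s)$, and those of $\widehat V$ to positive multiples of $(\sqrt p,-1)$ and $(\sqrt p,1)$. Since $\widehat U=NV\Sigma^{-1/2}$ and $\widehat V=N^\top U\Sigma^{-1/2}$, the third rows are, respectively,
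\[
\eps\,(1,\ q/\sqrt p)+o(\eps),\qquad\eps\,(s/\sqrt p,\ -1)+o(\eps).
\]
Only the second rows can contribute to $g_I(\theta_1;\widehat V,\widehat U)$. Their inner product tends to $B_{22}>0$, so this function has minimum $0$.

For the other angle, write $t=\sqrt p\tan\theta_2$. The first two rows do not contribute to $g_I(\theta_2;\widehat U,\widehat V)$ when $t\in J:=[q/2,q]\subset\,]s,p[$. The contribution of the third rows, divided by $\eps^2$, converges uniformly in $\theta_2$ to
\[
\frac{(q-t)_+^2+(t-s)_+^2}{p+t^2}.
\]
This function has negative derivative on $[0,q/2]$ and positive derivative on $[q,\infty[$. For small $\eps$, QDR therefore chooses $t$ in a fixed compact subset of $]q/2,q[$. It keeps the first two rows of $\widehat U$ and $\widehat V$, and replaces the third rows by positive multiples of $\bw^\top$ and $\bn^\top$, of size $O(\eps)$.

Consequently, $X=\XQ$ equals $N+O(\eps)$, its $(3,3)$ entry is zero, $X_{12}\neq0$, and $X_{21}^\top$ is a positive multiple of $\br(t+o(1))$. In any nonnegative factorization $X=LR^\top$, the third rows of $L$ and $R$ are nonzero and orthogonal. Hence $X_{21}^\top$ is a multiple of a column of $R_0$. Since $t'<0$, the output of QDR is a close pair, for a suitable $C_0$, with position in $J$.

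The true cost \eqref{eq:h} is
\[
h(t)=\frac{p\,(q-t)_+^2}{p^2+t^2}+\frac{(t-s)_+^2}{1+t^2}.
\]
We have $h(s)<q^2/p$, whereas $h(t)\ge(2-\frac18)^2/5>0.7$ for $t\ge q/4$. By \eqref{eq:opt} and Lemma \ref{lem:position}(a), for small $\eps$ every close pair with position at least $q/4$ has ratio at least $0.83\sqrt p/q$. In $\ell$ sweeps the position moves by $O(\ell\eps)$, which proves item 1.

For item 2, we have $q^2/p=256/q^2$, and therefore
\[
\max_Jh\le\frac{q^2}{4p}+1=1+\frac{64}{q^2},\qquad
h(q/4)\ge\frac{9q^2}{17p}+1-\frac{24}{q^2}\ge1+\frac{104}{q^2}.
\]
By Corollary \ref{cor:trap}, the position stays above $q/4$ forever.
\end{proof}

\subsection{Arbitrary SVD-based initializations}

We now construct a segment of inputs that share $k$ leading singular triplets. Their nearly optimal approximations form two separate groups, exchanged by transposition. Which group is better is decided by a small skew-symmetric term that the truncated SVD does not see.

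Take $s=1$ and $p=10^4$. Then $B=B^\top$ and $\bl(y)=(y/p)\,\br(p/y)$. Define
\[
F_0:=\begin{bmatrix}\bl(1)&\frac12\bl(100)&\bl(p)&\bl(2p)\end{bmatrix}.
\]
Its last two columns are independent, so $\ker F_0$ contains vectors $\bz_1$ and $\bz_2$ whose first two entries are $(1,0)$ and $(0,1)$. Let $Z_0:=\zeta(\bz_1\bz_2^\top-\bz_2\bz_1^\top)$, with $\zeta>0$ such that $\|Z_0\|_2=1$. Given $k\ge2$, let $\mathbf 1\in\R^{k+1}$ be the vector of ones, and put
\[
S:=I_3\oplus\frac{\mathbf 1}{\sqrt{k+1}}\in\R^{(k+4)\times4},\qquad F=G:=F_0S^\top,\qquad Z:=SZ_0S^\top .
\]
Thus $S^\top S=I_4$ and $FZ=0$. For $\lambda\in[-1,1]$, let $N_\lambda$ be the matrix \eqref{eq:bordered} with lower right block
\[
W_\lambda:=\eps^2F^\top F+2\omega(I-SS^\top)+\lambda\omega Z,\qquad\omega:=\tfrac12\min\left\{\eps^2,\ \eps/\sqrt k\right\}.
\]
All entries of $F_0^\top F_0$ are at least $2$, so
\[
W_\lambda=S(\eps^2F_0^\top F_0-2\omega I_4+\lambda\omega Z_0)S^\top+2\omega I>0 .
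\]
Also, $\|W_\lambda\|_F\le\eps+O(\eps^2)$. Hence Section \ref{sec:bordered} applies, uniformly in $k$ and $\lambda$.

\begin{lemma}\label{lem:spectrum}
We have $N_\lambda^\top=N_{-\lambda}$, and any $k$ leading singular triplets of $N_0$ are also $k$ leading singular triplets of every $N_\lambda$. Moreover, $\sigma_2(N_\lambda)\ge1$ and $0<\sigma_3(N_\lambda)\le C_1\eps^2$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
The matrix $N_0$ is symmetric, $N_\lambda-N_0=\lambda\omega(0\oplus Z)$ is skew-symmetric, and their product is zero in both orders. The vectors $(\mathbf 0,\bz)$ with $S^\top\bz=\mathbf 0$ form a $k$-dimensional space of eigenvectors of $N_0$ with eigenvalue $2\omega>\|N_\lambda-N_0\|_2$. This proves the claim on the triplets. Next, $\sigma_2(N_\lambda)\ge\sigma_2(B)=1$. Finally, the Schur complement $W_\lambda-\eps^2F^\top B^{-1}F$ has the eigenvalue $2\omega\neq0$, so $N_\lambda$ has rank at least $3$. Its spectral norm is $O(\eps^2)$ and bounds $\sigma_3(N_\lambda)$ from above.
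\end{proof}

The function $h$ does not depend on $k$, $\lambda$ or $\eps$. On $[1,p]$ it is
\[
h(t)=h_0(t)+h_0(p/t),\qquad h_0(t):=\frac{(t-1)^2+\frac14(t-100)_+^2}{1+t^2}.
\]
Using $(t-1)^2/(1+t^2)=1-2t/(1+t^2)\ge1-2/t$, one checks that
\begin{equation}\label{eq:values}
\begin{gathered}
h(1)=h(p)<1.25,\qquad h>1.9\ \text{ on }[25,400],\\
h<2\ \text{ on }[99,101],\qquad h(25)=h(400)>2.05 .
\end{gathered}
\end{equation}
Furthermore, $h'(1)=-p\,h_0'(p)<0$, and symmetrically $h'(p)>0$. So all minimizers of $h$ on $[1,p]$ lie in $]1,25[\,\cup\,]400,p[$. By \eqref{eq:opt}, we have $\opt(N_\lambda)^2\le3\eps^2$ for small $\eps$. Lemma \ref{lem:wells} shows that $Z$ distinguishes the two groups of minimizers.

\begin{lemma}\label{lem:wells}
There is an absolute constant $c_0\in\,]0,1]$ such that the following holds for all sufficiently small $\eps$, uniformly in $k$ and $\lambda$. Put $\delta_0:=\sqrt{1+c_0\omega/3}$. Every pair with $\delta(N_\lambda,X)<\delta_0$, where $X=LR^\top$, is close, and its position $t$ satisfies one of
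\[
\text{(i) }\ t<25\ \text{ and }\ \langle Z,X_{22}\rangle\ge c_0\eps^2;\qquad
\text{(ii) }\ t>400\ \text{ and }\ \langle Z,X_{22}\rangle\le-c_0\eps^2 .
\]
If $\lambda=1$ then (i) holds, and if $\lambda=-1$ then (ii) holds.
\end{lemma}
\begin{proof}
Consider the continuous function $\chi(t):=\langle Z,G(t)^\top B^{-1}F(t)\rangle$, which does not depend on $k$. The projections on \eqref{eq:halfplanes} have the form
\[
G(t)=G+V_0\begin{bmatrix}t/p\\-1\end{bmatrix}\ba^\top,\qquad F(t)=F+U_0\begin{bmatrix}1\\t\end{bmatrix}\bb^\top,
\]
where $\ba,\bb\ge0$. Here $a_i>0$ if and only if $t<p/y_i$, and $b_j>0$ if and only if $t>y_j$. Let $t\in\,]1,p[$. Then $a_1,b_1>0$, and only the first two entries of $\ba$ and $\bb$ can be nonzero. Since $FZ=0$ and $Z^\top=-Z$,
\[
\chi(t)=(t/p^2-t)\,\ba^\top Z\bb=\zeta\,t\,(1-p^{-2})(a_2b_1-a_1b_2).
\]
Now $a_2>0$ exactly when $t<100$, and $b_2>0$ exactly when $t>100$. Hence $\chi>0$ on $]1,100[$ and $\chi<0$ on $]100,p[$. In particular, $\chi$ is bounded away from zero on the compact set of minimizers of $h$.

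Suppose that $\delta(N_\lambda,X)<\delta_0$. Then
\begin{equation}\label{eq:nearopt}
\|N_\lambda-X\|_F^2<\opt(N_\lambda)^2+c_0\omega\eps^2\le4\eps^2,
\end{equation}
so the pair is close, for an absolute constant $C_0$. By \eqref{eq:opt} and Lemma \ref{lem:position}(a),
\[
h(t)-\min_{[1,p]}h+\|\eps^{-1}X_{12}-F(t)\|_F^2+\|\eps^{-1}X_{21}^\top-G(t)\|_F^2\le c_0\omega+O(\eps)=O(\eps).
\]
Recall that $t$ is within $O(\eps)$ of $[1,p]$. Thus, as $\eps\to0$, the distance from $t$ to the set of minimizers tends to zero uniformly, and so do the two norms above. By \eqref{eq:X22}, the difference $\eps^{-2}\langle Z,X_{22}\rangle-\chi(t)$ also tends to zero uniformly. So (i) or (ii) holds, provided that $c_0$ is at most half the least value of $|\chi|$ on the minimizers.

Finally, $X^\top\in\NN$, and therefore
\[
\|N_\lambda-X\|_F^2-\opt(N_\lambda)^2\ge\|N_\lambda-X\|_F^2-\|N_\lambda-X^\top\|_F^2=-4\lambda\omega\langle Z,X_{22}\rangle .
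\]
In view of \eqref{eq:nearopt}, this excludes (ii) for $\lambda=1$ and (i) for $\lambda=-1$.
\end{proof}

We can now prove that Theorem \ref{th:upper} is optimal, even with the help of ANLS.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. For every $k\ge2$, every $\gamma_0\in\,]0,1]$ and every $k$-SVD initialization, there is a nonnegative $(k+6)\times(k+6)$ matrix $N$ with $0<\sigma_3/\sigma_2\le\gamma_0$, and a choice of its $k$ leading triplets, such that the starting pair and all ANLS iterates satisfy
\[
\delta(N,LR^\top)\ge1+c\,\min\left\{\gamma_0,\sqrt{\gamma_0/k}\right\}.
\]
\end{theorem}
\begin{proof}
Take $\eps=\eps_0\sqrt{\gamma_0}$, where $\eps_0\le1/2$ is an absolute constant so small that Lemma \ref{lem:wells} applies and $C_1\eps_0^2\le1$. By Lemma \ref{lem:spectrum}, every $N_\lambda$ satisfies $0<\sigma_3/\sigma_2\le\gamma_0$. Moreover, we may hand the initialization the same triplets for all $\lambda$, so that the starting pair does not depend on $\lambda$. We have $\delta_0\,\opt(N_\lambda)\le2\eps\le\sigma_2(N_\lambda)$. By Lemma \ref{lem:wells}, the function $\xi(L,R):=\langle Z,X_{22}\rangle$ satisfies the assumptions of Lemma \ref{lem:connected}. Hence, for some $\lambda$, all iterates have ratio at least
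\[
\delta_0\ge1+\frac{c_0\omega}8\ge1+\frac{c_0\eps_0^2}{16}\,\varrho(k,\gamma_0).\qedhere
\]
\end{proof}

The matrices in this proof have bounded $\kappa$. Their second row and column are positive, and hence so are their dominant singular vectors.

In Theorem \ref{th:main}, the value of $\lambda$ depends on the starting pair. For starting pairs with a bounded ratio, two fixed inputs suffice, and our convention on rank-deficient factors plays no role.

\begin{theorem}\label{th:random}
For every $C\ge1$ there is $c_C>0$ with the following property. For all $k\ge2$ and $\gamma_0\in\,]0,1]$, there is a square matrix $N\ge0$ with $0<\sigma_3/\sigma_2\le\gamma_0$ that shares $k$ leading singular triplets with $N^\top$. From every starting pair with $\delta(N,LR^\top)\le C$, on at least one of the inputs $N$ and $N^\top$, all ANLS iterates have ratio at least $1+c_C\,\varrho(k,\gamma_0)$.

In particular, if a randomized $k$-SVD initialization always has ratio at most $C$, then on one of the two inputs this lower bound holds with probability at least $1/2$.
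\end{theorem}
\begin{proof}
Take $N=N_1$ and $\eps=\eps_0\sqrt{\gamma_0}$, with $\eps_0$ sufficiently small in terms of $C$. Since $N_1-N_{-1}=O(\eps^2)$, the starting pair is close for both inputs, with $C_0$ depending only on $C$. Suppose that its position is at least $100$, and run ANLS on $N_1$. By Lemma \ref{lem:position}(b), the position cannot fall below $25$ without first visiting $J=[99,101]$. After such a visit it stays above $25$, by \eqref{eq:values} and Corollary \ref{cor:trap}. So alternative (i) of Lemma \ref{lem:wells} never holds, and all iterates have ratio at least $\delta_0$. If the starting position is at most $100$, argue in the same way with $N_{-1}$ and the barrier at $400$.
\end{proof}

\subsection{Continuous initializations}

The guarantee of Theorem \ref{th:upper} tends to $1$ as $\gamma\to0$. Proposition \ref{prop:continuous} shows that no continuous initialization has this property, even if it reads the whole input.

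\begin{prop}\label{prop:continuous}
Let $1<\delta_0<\sqrt2$ and $\gamma_0>0$. Suppose that a starting pair is assigned continuously to the nonnegative $3\times3$ matrices with distinct nonzero singular values. Then there is such a matrix, with $\sigma_3/\sigma_2\le\gamma_0$, on which all ANLS iterates have ratio at least $\delta_0$.
\end{prop}
\begin{proof}
Take $s=1$, and $p$ so large that $\nu:=1-2/\sqrt p$ satisfies $2\nu>\delta_0^2$. For $\lambda\in[\frac12,2]$ and small $\eps$, use \eqref{eq:bordered} with $G=(\lambda/p)\,\br(p)$, $F=\bl(1)$ and $W=0$. These matrices are invertible, their singular values tend to $p,1,0$, and
\[
h(t)=\lambda^2\,\frac{(p-t)_+^2}{p^2+t^2}+\frac{(t-1)_+^2}{1+t^2},\qquad\min_{[1,p]}h\le\min\{\lambda^2,1\}.
\]
The first term is at least $\nu\lambda^2$ for $0\le t\le\sqrt p$, and the second is at least $\nu$ for $t\ge\sqrt p$. By Lemma \ref{lem:position}, a pair with ratio below $\delta_0$ has position $t\ne\sqrt p$. Moreover, $t<\sqrt p$ if $\lambda=\frac12$, and $t>\sqrt p$ if $\lambda=2$. Apply Lemma \ref{lem:connected} with $\xi=t-\sqrt p$.
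\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

Our bounds concern the worst case, and they do not conflict with the good performance of QDR on the test matrices of \cite{LNV}. We have not optimized the constants, and the constant $c$ that our proof provides is small. The lower bounds apply to a single run of ANLS; they do not cover methods that run it from several starting points and compare the results on the full matrix.

Two questions remain. First, for QDR followed by unlimited ANLS sweeps, we have only placed the worst-case ratio between the orders $\kappa^{1/4}$ and $\kappa^{1/2}$. Second, it would be interesting to find the analogue of $\varrho(k,\gamma)$ for factorizations of higher rank. Our upper bound relies on the planar estimate $\fw\le4\sigma_2\sigma_3$, which has no direct counterpart there, since rank and nonnegative rank may differ.

\begin{thebibliography}{99}

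\bibitem{AQG} S.~M. Atif, S. Qazi and N. Gillis, Improved SVD-based initialization for nonnegative matrix factorization using low-rank correction, \emph{Pattern Recognit. Lett.} 122 (2019), 53--59.

\bibitem{BarG} G. Barbarino and N. Gillis, On the robustness of the successive projection algorithm, arXiv:2411.16195, 2024.

\bibitem{BG08} C. Boutsidis and E. Gallopoulos, SVD based initialization: A head start for nonnegative matrix factorization, \emph{Pattern Recognit.} 41 (2008), 1350--1362.

\bibitem{CEMMP} M.~B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, Dimensionality reduction for $k$-means clustering and low rank approximation, \emph{Proc. STOC}, 2015; arXiv:1410.6801.

\bibitem{DFKVV} P. Drineas, A. Frieze, R. Kannan, S. Vempala and V. Vinay, Clustering large graphs via the singular value decomposition, \emph{Mach. Learn.} 56 (2004), 9--33.

\bibitem{FSS} D. Feldman, M. Schmidt and C. Sohler, Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering, \emph{Proc. SODA}, 2013.

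\bibitem{Gillis} N. Gillis, \emph{Nonnegative Matrix Factorization}, SIAM, Philadelphia, 2020.

\bibitem{GKP} N. Gillis, D. Kuang and H. Park, Hierarchical clustering of hyperspectral images using rank-two nonnegative matrix factorization, \emph{IEEE Trans. Geosci. Remote Sens.} 53 (2015), 2066--2078.

\bibitem{LNV} E. Lindy, V. Noferini and P. Van Dooren, On rank-2 Nonnegative Matrix Factorizations and their variants, arXiv:2507.20612, 2025.

\bibitem{Smale} S. Smale, On the topology of algorithms, I, \emph{J. Complexity} 3 (1987), 81--89.

\bibitem{Tho74} L.~B. Thomas, Solution to Problem 73-14: Rank factorization of nonnegative matrices, \emph{SIAM Rev.} 16 (1974), 393--394.

\bibitem{TMC} T. Tong, C. Ma and Y. Chi, Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent, \emph{J. Mach. Learn. Res.} 22 (2021); arXiv:2005.08898.

\bibitem{Van26} A. Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874, 2026.

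\end{thebibliography}

\end{document}
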